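# The critical modulus of continuity for parametric regression rates with functional processes in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on a continuously observed process with values in an infinite-dimensional Hilbert space carrying a Gaussian measure $\mu$. Maillot and Chesneau obtained the parametric rate under a functional Castellana–Leadbetter condition, which they verified for processes with finitely many degrees of freedom. We determine how irregular in time a truly infinite-dimensional regressor must be for this rate to occur. For every $\mu$, the critical modulus of continuity is $2\sqrt{D(\ln(1/\delta))}$, where $D$ is the distortion-rate function of $\mu$. Below it, no estimator has a polynomial rate, at $\mu$-almost every point. At it, we construct a process with marginal law $\mu$ for which the rate is $T^{-1/2}$ at $\mu$-almost every point. For the Wiener measure on $L^2[0,1]$, the critical modulus is $\sqrt8/(\pi\sqrt{\ln(1/\delta)})$, with sharp constant.

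*Keywords:* continuous time process; functional regression; superoptimal rate; distortion-rate function; space-filling curve

*Classification:* 62G08, 62R10, 60G17, 94A34

## 1. Introduction

Nonparametric prediction from a functional variable is a slow procedure. For Hölder regression functions and the usual Gaussian regressors, a sample of curves gives only logarithmic rates, see [10], [14] and [15]. Continuous observation, on the other hand, can be very informative. Since [6], it has been known that kernel estimators may converge at the rate $T^{-1/2}$ when a vector valued process is observed on $[0,T]$, see [5]. This happens for irregular paths, in agreement with the theory of occupation densities [11]. In $\mathbb R^d$ the critical Hölder exponent is $1/d$, and smoother paths lead to intermediate polynomial rates, see [2] and [3].

Maillot and Chesneau [13] brought the two subjects together, see also [7]. They proved that a small ball version of the condition of [6] yields the parametric rate in any semi-metric space. Their example for this condition is a locally bi-Lipschitz image of an $\mathbb R^n$-valued process. Their example with Brownian marginals, a sliding window, is only shown to satisfy weaker conditions. This suggests a question which, to our knowledge, has not been considered. *If each $X_t$ is a Brownian curve, or has any other infinite-dimensional Gaussian law, how irregular must $t\mapsto X_t$ be for the parametric rate to be possible?*

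In this paper, we answer the question for every such law on a Hilbert space, with no condition on the eigenvalues and with the sharp constant. In contrast to the vector case, the best attainable rate jumps at the threshold, from slower than every power of $T$ to $T^{-1/2}$. As a corollary, we find the optimal modulus of continuity of a curve covering a set of positive Gaussian measure. General quantitative results on space-filling curves, such as [1], lose constant factors in both the scale and the entropy, and do not determine this modulus.

Section 2 describes the model and the hypotheses. Section 3 states the results, and Section 4 illustrates them. The proofs are in Section 5, and Section 6 concludes.

## 2. Statistical framework and assumptions

**2.1 Statistical framework.** Let $\mathcal H$ be an infinite-dimensional separable Hilbert space, with closed balls $\mathcal B(x,h)$. Let $\mu$ be a centered Gaussian measure on $\mathcal H$ whose covariance has an orthonormal eigenbasis $(e_k)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We observe $(X_t,Y_t)$ for $t\in[0,T]$, where $X$ has continuous paths in $\mathcal H$ and
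$$Y_t=r(X_t)+\varepsilon_t .$$
The noise $\varepsilon$ is a measurable process, and the law of $(X,\varepsilon)$ does not depend on $r$. For a fixed $\eta\in\,]0,1]$, the unknown $r$ belongs to the class $\Sigma$ of functions such that $|r(u)-r(v)|\le\|u-v\|^\eta$.

Given a closed set $\mathcal C$ and $x\in\mathcal C$, we put $B=\mathcal B(x,h_T)\cap\mathcal C$ and
$$\widehat r_T(x)=\frac{\int_0^TY_t\mathbb 1_B(X_t)\,dt}{\int_0^T\mathbb 1_B(X_t)\,dt},\tag{1}$$
with an arbitrary value when the denominator vanishes. If $X$ takes its values in $\mathcal C$, this is the naive kernel estimator of [13].

For $0<\theta\le\lambda_1$, set
$$R(\theta)=\frac12\sum_k\ln^+\frac{\lambda_k}{\theta},\qquad\Delta(\theta)=\sum_k\min(\lambda_k,\theta).$$
The distortion-rate function $D$ of $\mu$ is given on $[0,\infty[$ by Kolmogorov's formula $D(R(\theta))=\Delta(\theta)$, see [12, (2.5)–(2.7)]. We take this formula as the definition. The slope of $D$ at $R(\theta)$ is $-2\theta$. Hence $D$ is decreasing and convex, and
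$$D(y)\ge\Delta(\theta)+2\theta\,(R(\theta)-y),\qquad y\ge0.\tag{2}$$
Moreover, $-D'/D=2\theta/\Delta(\theta)\le 2/\#\{k:\lambda_k\ge\theta\}$, so that
$$D(y)=e^{-o(y)}\qquad\text{as }y\to\infty.\tag{3}$$

**2.2 Assumptions.** For $\kappa>0$, $\delta\in\,]0,1[$ and an integer $n\ge0$, define
$$\omega_\kappa(\delta)=2\kappa\sqrt{D\big(\kappa^{-1}\ln(1/\delta)\big)},\qquad w_n(\delta)=\sup_{\substack{s,t\in[n,n+1]\\|t-s|\le\delta}}\|X_t-X_s\|.$$
We use three conditions.

**(P$_\kappa$)** There are $q,C>0$ such that $P(w_n(\delta)>\omega_\kappa(\delta))\le C\delta^q$ for all $n$ and $\delta$.

**(CL)** All the $X_t$ have the same law $\nu$, and $\nu(\mathcal B(x,h)\cap\mathcal C)>0$ for all $x\in\mathcal C$ and $h>0$. There is an integrable function $g_0$ on $]0,\infty[$ such that, for all $s\ne t$ and all Borel sets $B\subset\mathcal C$,
$$|P(X_s\in B,X_t\in B)-\nu(B)^2|\le g_0(|t-s|)\,\nu(B)^2 .$$

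**(N)** There is a bounded integrable function $g_1$ on $[0,\infty[$ such that $|E(\varepsilon_s\varepsilon_t\mid X_s,X_t)|\le g_1(|t-s|)$ for all $s,t$.

Condition (P$_\kappa$) limits the irregularity of the paths, and becomes weaker as $\kappa$ increases. When $\nu(\mathcal C)=1$, condition (CL) implies hypotheses (3) and (D.3)(a) of [13] on each singleton $\{x\}\subset\mathcal C$, with $\varphi(h)=\nu(\mathcal B(x,h))$. Condition (N) is the covariance part of (D.3)(b) in [13], with a bounded majorant.

A process $Z$ is called $a$-dependent if $(Z_u)_{u\le s}$ and $(Z_u)_{u\ge s+a}$ are independent for every $s$.

## 3. Results

We begin with the paths that are too regular. Nothing is assumed here about the marginal laws, the dependence or the noise, which may even be zero.

**Theorem 3.1.** *Suppose that (P$_\kappa$) holds for some $\kappa<1$. There are $c_1,c_2>0$, depending only on $\kappa$ and $q$, such that the following holds for $\mu$-almost every $x$, with $v_T=c_1\sqrt{D(c_2\ln T)}$. Almost surely,*
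$$\inf_{t\le T}\|X_t-x\|>v_T\quad\text{for all large }T.\tag{4}$$
*Furthermore, the infimum being taken over all estimators,*
$$\liminf_{T\to\infty}\ \inf_{\widetilde r_T}\ \sup_{r\in\Sigma}P\big(|\widetilde r_T-r(x)|\ge v_T^\eta/2\big)\ge\frac12.\tag{5}$$

By (3), $v_T=T^{-o(1)}$, so every polynomial rate is excluded. Our main result shows that the value $\kappa=1$ is exact.

**Theorem 3.2.** (i) *There is a continuous $1$-dependent process $X$, with $X_t\sim\mu$ for all $t$, which satisfies (P$_\kappa$) for every $\kappa>1$. For every $\alpha\in\,]0,1[$, it satisfies (CL) on a compact set $\mathcal C$ with $\mu(\mathcal C)>1-\alpha$.*

(ii) *For every $\alpha\in\,]0,1[$, there are a compact set $\mathcal C$ with $\mu(\mathcal C)>1-\alpha$ and a continuous $1$-dependent process $X$, with $X_t\sim\mu(\cdot\mid\mathcal C)$ for all $t$, which satisfies (CL) on $\mathcal C$. For every $\kappa>1$ and all $\delta$ below a nonrandom positive bound,*
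$$\sup_{|t-s|\le\delta}\|X_t-X_s\|\le\omega_\kappa(\delta).$$

**Corollary 3.1.** *Let $X$ and $\mathcal C$ be as in either part of Theorem 3.2. If (N) holds and $0<h_T\le T^{-1/(2\eta)}$, there is a constant $C$ such that, for all $T,z>0$,*
$$\sup_{x\in\mathcal C}\ \sup_{r\in\Sigma}P\big(\sqrt T\,|\widehat r_T(x)-r(x)|>1+z\big)\le C\big(T^{-1}+z^{-2}\big).$$

In case (i), letting $\alpha\to0$ gives the rate $T^{-1/2}$ at $\mu$-almost every point. In case (ii), the unmodified estimator of [13] has this rate at every point of the support, and their condition (D.3)(a) holds at each of these points. Replacing $Y_t$ by $\Psi(y,Y_t)$ gives the same statement for their generalized regression function.

The threshold also has a purely geometric meaning.

**Corollary 3.2.** (i) *If a curve $[0,1]\to\mathcal H$ has modulus of continuity at most $\omega_\kappa(\delta)$ for some $\kappa<1$ and all small $\delta$, its range is $\mu$-null.*

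(ii) *For every $\alpha>0$, there is a curve $[0,1]\to\mathcal H$ whose range has $\mu$-measure greater than $1-\alpha$ and whose modulus is at most $\omega_\kappa(\delta)$ for every $\kappa>1$ and all small $\delta$.*

**Remark 3.1.** Suppose that the balls around $x$ have positive $\nu$-measure and that the small ones satisfy the inequality in (CL). The Cauchy–Schwarz inequality, applied to their occupation times, and the continuity of $X$ give
$$P(x\in X([0,1]))\ge(1+2\|g_0\|_1)^{-1}.$$
This has two consequences. First, if $\nu\ll\mu$ and (P$_\kappa$) holds with $\kappa<1$, then (4) shows that (D.3)(a) of [13] fails at $\nu$-almost every point. Second, Theorem 3.2 cannot hold with $\mathcal C=\mathcal H$. Otherwise the compact set $X([0,1])$ would contain infinitely many of the $e_k$ with positive probability.

**Remark 3.2.** Theorem 3.2 is an existence result, and does not say that irregularity alone gives a fast rate. We also leave open whether, at the critical modulus and with marginal law exactly $\mu$, the intersection with $\mathcal C$ can be omitted from (1).

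## 4. Examples

**4.1 Brownian curves and polynomial spectra.** If $\lambda_k\sim ck^{-b}$ with $b>1$, then $R(\lambda_n)\sim bn/2$ and $\Delta(\lambda_n)\sim cb\,n^{1-b}/(b-1)$. Therefore
$$\omega_\kappa(\delta)\sim2\kappa^{(b+1)/2}\Big(\frac{cb}{b-1}\Big)^{1/2}\Big(\frac{b}{2\ln(1/\delta)}\Big)^{(b-1)/2}.$$
By [12, Theorem 2.2], $\omega_1(1/N)$ is equivalent to twice the optimal quadratic error of quantization of $\mu$ by $N$ points. For the Wiener measure on $L^2[0,1]$, we have $c=\pi^{-2}$ and $b=2$, and the critical modulus is
$$\omega_1(\delta)\sim\frac{\sqrt8}{\pi\sqrt{\ln(1/\delta)}}.$$
With any smaller constant, the rate cannot be better than $(\ln T)^{-\eta/2}$. With the constant $\sqrt8/\pi+o(1)$, it can be $T^{-1/2}$.

**4.2 Time series prediction.** If $\sup_nEw_n(\delta)\le C\delta^a$ for some $a>0$, then (3) and Markov's inequality give (P$_\kappa$) for every $\kappa>0$. This applies to the sliding window $X_t=(W_{t-1+u}-W_{t-1})_{u\in[0,1]}$ of a two-sided Wiener process, considered in [13, Section 4.2] and viewed here in $L^2[0,1]$. At almost every curve $x$, the rate is thus at best $(\ln T)^{-\eta/2}$.

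This order is already attained from the integer times when the $\varepsilon_n$ are independent of $W$, i.i.d., centered and square integrable. Indeed, $\ln\mu(\mathcal B(x,h))\ge-Ch^{-2}$ for almost every $x$ and small $h$, see [8]. A ball of radius $C'(\ln T)^{-1/2}$ then contains at least $\sqrt T$ of the independent curves $X_n$, $n\le T$, with probability tending to one. Hence the order of $v_T$ in Theorem 3.1 is optimal for the Wiener measure.

**4.3 Geometric spectra.** If $\lambda_k=e^{-ck}$, then $R(\lambda_n)\sim cn^2/4$ and $\ln\Delta(\lambda_n)\sim-cn$. The critical modulus is $\exp\big(-(1+o(1))\sqrt{c\ln(1/\delta)}\big)$, and the constant in the exponent is sharp.

## 5. Proofs

The lower bound adapts the Brunn–Minkowski proof of the isodiametric inequality. For the construction, we generate $X_t$ by layers of randomness that are renewed on shorter and shorter time scales. The first layers confine $X_t$ to a set of diameter about $2\sqrt{D(R)}$, while leaving it a conditional density of at most about $e^R$.

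Three ideas come from source coding: successive refinement [9], the grouping of coordinates into blocks [12], and the use of random rotations between refinements [16]. Here the layers must also move continuously, preserve the marginal law exactly, and give worst-case bounds on both the diameter and the density.

We first fix the notation. Set
$$\tau_j=j^{4/5},\qquad\theta_j=\lambda_1e^{-2\tau_j},\qquad\sigma_j=(j+2)^{-2},\qquad j\ge0 .$$
Let $I_m=\{k:\theta_{m+1}<\lambda_k\le\theta_m\}$ and $d_m=\#I_m$. Note that $d_0\ge1$. **The index $m$ always runs over the nonempty blocks only.** For $m\le j$, put
$$i_{m,j}=\lfloor\sqrt{j-m}\rfloor,\qquad\ell_{m,j}=\tau_{m+(i_{m,j}+1)^2}-\tau_m,$$
and define
$$K_j=\prod_{m\le j}\sigma_m^{-2}\big(108(d_m+1)\big)^{i_{m,j}+1}e^{d_m\ell_{m,j}},\qquad\delta_j=\frac1{(j+1)^2K_j},\qquad\delta_j'=e^{-2\tau_j}\delta_j .$$
The sequence $K_j\ge1$ is nondecreasing, so $\delta_j$ and $\delta'_j$ decrease to $0$. Let $a_{m,j}=\min(1,\theta_m/\theta_j)$.

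The sphere $\mathbb S^{d-1}$ carries the Euclidean distance and the uniform law $u_d$. The standard normal distribution function is $\Phi$. The constant $C$ may change from line to line.

Lemma 5.1 serves for Theorem 3.1, and the other four lemmas serve for Theorem 3.2.

**Lemma 5.1.** *Let $0<\kappa<1$ and $R>0$. A union of at most $e^{\kappa R}$ Borel sets, each of diameter at most $2\sqrt{\kappa D(R)}$, has $\mu$-measure at most $2e^{-(1-\kappa)^2R/2}$.*

**Lemma 5.2.** *For $d\ge2$ and $\rho\in\,]0,1]$, there is a $\rho$-Lipschitz map $F_\rho:\mathbb S^{d-1}\to\mathbb S^{d-1}$ such that $u_d\circ F_\rho^{-1}\le6(d+1)\rho^{1-d}u_d$.*

**Lemma 5.3.** *Let $d\ge2$, let $t_0\ge t_1\ge\dots>0$, and let $\rho_i\in\,]0,1]$ be such that $p_i=\rho_0\cdots\rho_i\to0$. There is a continuous $t_0$-dependent process $U$, with $U(t)\sim u_d$ for all $t$, such that for every $i\ge0$:*

(a) *$|U(t)-U(s)|\le2p_i+3\pi(i+1)|t-s|/t_i$ for all $s,t$;*

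(b) *if $|t-s|\ge t_{i+1}$, the law of $U(t)$ given $U(s)$ is at most $(6(d+1))^{i+1}p_i^{1-d}u_d$.*

**Lemma 5.4.** (a) *The increasing map $Q_d$ that sends $\mathcal N(0,1)$ to the law of the norm of a standard normal vector in $\mathbb R^d$ is $1$-Lipschitz, and $Q_d(0)\le\sqrt d+1$.*

(b) *Let $f$ be uniform on $[-1,1]$, let $S\sim\mathcal N(0,1)$ be independent of $f$, and let $0<\sigma\le1/4$. The increasing map $\Gamma_\sigma$ that sends the law of $f+\sigma^2S$ to $\mathcal N(0,1)$ is odd and $\sigma^{-2}$-Lipschitz, and $\Gamma_\sigma(1)\le C\sqrt{\ln(1/\sigma)}$.*

**Lemma 5.5.** *Fix $\beta\in\,]0,1[$ and put $R_j=R(e^{-2\beta}\theta_j)$. As $j\to\infty$,*
$$\ln(1/\delta'_{j+1})\le(1+o(1))R_j,\qquad\sum_ma_{m,j}\ln(m+2)=o(R_j).$$

**Proof of Lemma 5.1.** Choose $\theta$ with $R(\theta)=R$. Write $x_k=\langle x,e_k\rangle$ and
$$\Lambda_n(x)=\sum_{k\le n}\frac{x_k^2}{\max(\lambda_k,\theta)},\qquad\Lambda=\lim_n\Lambda_n,\qquad a=\int\Lambda\,d\mu=\frac{D(R)}\theta .$$
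Take $n$ such that $\lambda_n\le\theta$. Let $\mu_n$ be the law of the first $n$ coordinates, and let $\chi=e^{\Lambda_n/2}\mu_n$. The measure $\chi$ has an even log-concave density on $\mathbb R^n$, and
$$\int e^{-|x|^2/(2\theta)}\,d\chi=\prod_{\lambda_k>\theta}(\theta/\lambda_k)^{1/2}=e^{-R}.$$

Let $A$ be one of the sets, and let $A_n$ be the closure of its projection on $\mathbb R^n$. The set $(A_n-A_n)/2$ lies in the centered ball of squared radius $\kappa D(R)=\kappa a\theta$. Prékopa's inequality for log-concave densities [17] gives
$$\chi(A_n)=\sqrt{\chi(A_n)\chi(-A_n)}\le\chi\big((A_n-A_n)/2\big)\le e^{\kappa a/2-R}.$$
By monotone convergence, $\int_Ae^{\Lambda/2}d\mu\le e^{\kappa a/2-R}$. With $u=(1-\kappa)(a+R)$, it follows that
$$\mu(A\cap\{\Lambda\ge a-u\})\le e^{-R+(1-\kappa)R/2}.$$
The part of the union lying in $\{\Lambda\ge a-u\}$ thus has measure at most $e^{-(1-\kappa)R/2}$.

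Under $\mu$, $\Lambda$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$ adding up to $a$. Since $y-\frac12\ln(1+2y)\le y^2$ for $y\geq 0$, we have $\int e^{z(a-\Lambda)}d\mu\le e^{z^2a}$ for $z\ge0$. Hence
$$\mu(\Lambda<a-u)\le e^{-u^2/(4a)}\le e^{-(1-\kappa)^2R}.$$
Adding the two bounds proves the lemma. □

**Proof of Lemma 5.2.** Write $x=(x_1,x')$. We compose three maps.

The first is $x\mapsto(|x_1|,x')$. It is $1$-Lipschitz, and sends $u_d$ to twice its restriction to the upper hemisphere.

The second is defined on that hemisphere by $x\mapsto z/|z|$, where $z=(x_1+1/d,x')$. We have $1\le|z|\le1+1/d$. The map is $1$-Lipschitz, since $z/|z|$ is the projection of $z$ on the unit ball. It is injective, since the origin lies inside the translated sphere. Its Jacobian is $\langle z,x\rangle/|z|^d\ge1/e$, and its image lies in the cap $\{y_1\ge1/(d+1)\}$.

The third is defined on this cap by
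$$y\mapsto\Big(\sqrt{1-\rho^2+\rho^2y_1^2},\ \rho y'\Big).$$
It is injective and $\rho$-Lipschitz, with values in the upper hemisphere. The surface measure there is $dy'/y_1$, so the Jacobian is at least $\rho^{d-1}y_1\ge\rho^{d-1}/(d+1)$.

The image of $u_d$ therefore has density at most $2e(d+1)\rho^{1-d}$. □

**Proof of Lemma 5.3.** We first build a moving rotation. Let $(A_n)$ be independent Haar elements of $SO(d)$. For $u\in[0,1]$, let $A_n(u)=A_ne^{uL_n}$, where $L_n$ is the principal logarithm of $A_n^{-1}A_{n+2}$. It is almost surely defined, skew-symmetric, and of operator norm at most $\pi$. Set
$$O(n+u)=\begin{cases}A_n(u)A_{n+1},&n\text{ even},\\A_{n+1}A_n(u),&n\text{ odd}.\end{cases}$$
The definitions agree at the integers. The process $O$ is $\pi$-Lipschitz and $3$-dependent. Each $O(t)$ is Haar distributed, because $A_{n+1}$ is independent of $A_n(u)$.

Let $O_0,O_1,\dots$ be independent, with $O_i$ distributed as $O(3\,\cdot/t_i)$, and put
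$$\Psi_{i,t}=O_0(t)\circ F_{\rho_0}\circ\dots\circ O_i(t)\circ F_{\rho_i}.$$
The compact sets $\Psi_{i,t}(\mathbb S^{d-1})$ are nested and have diameter at most $2p_i$. Let $U(t)$ be their common point. Then $U(t)=\Psi_{i,t}(U^{(i)}(t))$, where $U^{(i)}$ is built in the same way from the indices greater than $i$. Both $U(t)$ and $U^{(i)}(t)$ are uniform, each being a Haar rotation of an independent point. Clearly $U$ is $t_0$-dependent.

All the maps involved are $1$-Lipschitz, so
$$\sup_v|\Psi_{i,t}(v)-\Psi_{i,s}(v)|\le\sum_{l\le i}\|O_l(t)-O_l(s)\|\le3\pi(i+1)|t-s|/t_i .$$
This proves (a), and hence continuity.

If $|t-s|\ge t_{i+1}$, then $U^{(i)}(t)$ is independent of the pair $(U(s),\Psi_{i,t})$. Conditioning on this pair and applying Lemma 5.2 $i+1$ times proves (b). □

**Proof of Lemma 5.4.** (a) Let $H$ be the distribution function of the norm. The Gaussian isoperimetric inequality [4], applied to centered balls, gives $\Phi^{-1}(H(y+u))\ge\Phi^{-1}(H(y))+u$ for $y,u>0$. Hence $Q_d=H^{-1}\circ\Phi$ is $1$-Lipschitz. For a standard normal $S$, we then have $\sqrt d\ge EQ_d(S)\ge Q_d(0)-1$.

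(b) Now let $H(z)=E\Phi((z-f)/\sigma^2)$, so that $\Gamma_\sigma=\Phi^{-1}\circ H$. This map is odd by symmetry. The function $J=\Phi'\circ\Phi^{-1}$ is concave, because $J'=-\Phi^{-1}$. Jensen's inequality gives $\sigma^2H'\le J(H)$, that is, $\Gamma_\sigma'\le\sigma^{-2}$. Finally,
$$e^{-\Gamma_\sigma(1)^2/2}\ge1-H(1)\ge P(f>1-\sigma^2)P(S>1)=\tfrac12\sigma^2(1-\Phi(1)),$$
which gives the last bound. □

**Proof of Lemma 5.5.** Let $N_j$ be the number of nonempty blocks with $m\le j$, and put
$$M_j=\sum_{m\le j}d_m(\tau_j-\tau_m+\beta/2),\qquad W_j=\sum_{m\le j}d_m(j-m+1),\qquad\tau'_j=\tfrac45j^{-1/5}.$$
Each $k\in I_m$ contributes at least $\tau_{j-1}+\beta-\tau_{m+1}$ to $R_{j-1}$. Since $\tau_{l+1}-\tau_l\le\beta/4$ for all but finitely many $l$,
$$M_j\le R_{j-1}+O(1).\tag{6}$$
Since $\sum_md_m=\infty$, we also have $\tau_j=o(M_j)$.

We first bound the main term of $\ln K_j$. By concavity, $(j-m)\tau_j'\le\tau_j-\tau_m$. For any fixed $\gamma>0$, all large $j$ and all $m\le j$,
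$$\ell_{m,j}-(\tau_j-\tau_m)\le(2\sqrt{j-m}+1)\tau'_j\le\big(\gamma(j-m)+\gamma^{-1}+1\big)\tau_j'\le\gamma(\tau_j-\tau_m)+\beta/2 .$$
Thus $\sum_{m\le j}d_m\ell_{m,j}\le(1+o(1))M_j$.

For the other terms, note that $W_j\ge j+1$ and $W_j\ge N_j^2/2$. For large $j$, we get $M_j\ge\tau_j'W_j\ge\frac45W_j^{4/5}$. By the Cauchy–Schwarz inequality,
$$\sum_{m\le j}(i_{m,j}+1)\ln\big(108(d_m+1)\big)\le C\sum_{m\le j}\sqrt{d_m(j-m+1)}\le C\sqrt{N_jW_j}\le CW_j^{3/4}=o(M_j).$$
Similarly,
$$\sum_{m\le j}\ln(m+2)\le\sqrt{2W_j}\,\ln(W_j+1)=o(M_j).\tag{7}$$
Therefore $\ln(1/\delta_j')=\ln K_j+2\tau_j+2\ln(j+1)\le(1+o(1))M_j$, and (6) gives the first claim.

Splitting the sum at $m=2j$ shows that
$$\sum_{m>j}e^{-2(\tau_m-\tau_j)}\ln(m+2)=O(j^{1/5}\ln j)=o(\tau_j).$$
Together with (6) and (7), this gives the second claim. □

**Proof of Theorem 3.1.** Put
$$c_1=\sqrt\kappa-\kappa,\qquad q'=\min\big(q,(1-\kappa)^2/2\big),\qquad p=\lceil2/q'\rceil,\qquad c_2=p/\kappa.$$
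For $i\ge1$, let $N=2^{pi}$ and $R=\kappa^{-1}\ln N$, so that $v_{2^i}=c_1\sqrt{D(R)}$.

Suppose that $w_n(1/N)\le\omega_\kappa(1/N)=2\kappa\sqrt{D(R)}$. The closed $v_{2^i}$-neighborhood of $X([n,n+1])$ is then a union of $N=e^{\kappa R}$ closed sets of diameter at most $2\sqrt{\kappa D(R)}$. Lemma 5.1 and (P$_\kappa$) yield
$$\int P\Big(\inf_{t\le2^{i+1}}\|X_t-x\|\le v_{2^i}\Big)\,\mu(dx)\le C2^iN^{-q'}\le C2^{-i}.$$
As $v_T$ decreases, (4) follows from the Borel–Cantelli lemma and Fubini's theorem.

Fix an $x$ for which (4) holds. The functions $r_0=0$ and $r_1(u)=(v_T-\|u-x\|)_+^\eta$ belong to $\Sigma$ and differ by $v_T^\eta$ at $x$. They produce identical observations on the event $\{\inf_{t\le T}\|X_t-x\|>v_T\}$. On this event, any estimator errs by at least $v_T^\eta/2$ for one of them. The probability of the event tends to $1$, which proves (5). □

**Proof of Theorem 3.2.** Steps 1–3 prove (i), and Step 4 proves (ii).

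*Step 1: the process.* For each block $m$, take
$$t_i=\delta_{m+i^2},\qquad\rho_i=\exp\big(\tau_{m+i^2}-\tau_{m+(i+1)^2}\big).$$
We use the following processes, all mutually independent.

- If $d_m\ge2$, $U_m$ is the process of Lemma 5.3 on $\mathbb S^{d_m-1}$.
- $U_m'$ is the process of Lemma 5.3 on $\mathbb S^1$, with $\rho_0$ replaced by $\sigma_m^2\rho_0$. We set $f_m=1-\frac2\pi\arccos U'_{m,1}$. This is a $1$-Lipschitz function of $U'_m$, and is uniform on $[-1,1]$.
- $S_m(t)=\gamma_{m,l}\cos(\pi u/2)+\gamma_{m,l+1}\sin(\pi u/2)$ for $2t=l+u$ with $l$ an integer and $u\in[0,1]$, where the $\gamma_{m,l}$ are independent standard normal variables.

Put $Z_m=f_m+\sigma_m^2S_m$ and $G_m=\Gamma_{\sigma_m}(Z_m)$. Let $\xi_m=Q_{d_m}(G_m)U_m$ if $d_m\ge2$, and $\xi_m=G_m$ if $d_m=1$. For each $t$, the $\xi_m(t)$ are independent standard normal vectors, which we index by $I_m$. Hence
$$X_t=\sum_m\sum_{k\in I_m}\sqrt{\lambda_k}\,\xi_{m,k}(t)\,e_k$$
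has law $\mu$. The process $X$ is $1$-dependent.

Fix $n$, and let $\zeta_m^2=\gamma_{m,2n}^2+\gamma_{m,2n+1}^2+\gamma_{m,2n+2}^2$. On $[n,n+1]$, the function $S_m$ is bounded by $\zeta_m$ and is $\pi\zeta_m$-Lipschitz. On this interval, Lemma 5.4 gives
$$|G_m|\le C\sqrt{\ln(m+2)}+\zeta_m,\qquad|\xi_m|\le\sqrt{d_m}+1+|G_m|.\tag{8}$$
Since $\sum_m\theta_md_m\le e^2\sum_k\lambda_k$, the sum $\sum_m\theta_m(d_m+\zeta_m^2+\ln(m+2))$ is almost surely finite. The series defining $X$ thus converges locally uniformly, and $X$ is continuous.

For $m\le j$, we shall apply Lemma 5.3 with $i=i_{m,j}$. As $m+i^2\le j<m+(i+1)^2$, we have
$$t_i\ge\delta_j,\qquad t_{i+1}\le\delta_{j+1},\qquad\rho_0\cdots\rho_i=e^{-\ell_{m,j}}\le e^{\tau_m-\tau_j}.\tag{9}$$

*Step 2: the modulus of continuity.* Let $s,t\in[n,n+1]$ with $|t-s|\le\delta_j'$, and put $b_m=\min(1,e^{\tau_m-\tau_j})$. For large $j$ and all $m\le j$, the second term in Lemma 5.3(a) is at most
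$$3\pi(j+1)e^{-2\tau_j}\le\sigma_j^2e^{-\tau_j}/j\le\sigma_m^2b_m/j.$$
By (9),
$$|U_m(t)-U_m(s)|\le(2+1/j)b_m,\qquad|f_m(t)-f_m(s)|\le3\sigma_m^2b_m,$$
and so $|G_m(t)-G_m(s)|\le(3+\pi\zeta_m)b_m$. With (8) and Lemma 5.4(a), this gives
$$|\xi_m(t)-\xi_m(s)|\le b_m\Big((2+1/j)\sqrt{d_m}+C\sqrt{\zeta_m^2+\ln(m+2)}\Big).\tag{10}$$
For $m>j$, we have $b_m=1$, and (10) follows from (8) alone.

Observe that $\theta_mb_m^2=\min(\theta_m,\theta_j)=\theta_ja_{m,j}$. Since $\theta_l/\theta_{l+1}$ decreases to $1$,
$$\sum_md_m\min(\theta_m,\theta_j)\le\frac{\theta_j}{\theta_{j+1}}\,\Delta(\theta_j)=(1+o(1))\Delta(\theta_j).$$
Minkowski's inequality now yields
$$w_n(\delta'_j)\le(2+o(1))\sqrt{\Delta(\theta_j)}+C\sqrt{\theta_jV_j},\qquad V_j=\sum_ma_{m,j}\big(\zeta_m^2+\ln(m+2)\big).\tag{11}$$
Here $C$ is absolute, and the term $o(1)$ is nonrandom and independent of $n$.

Fix $\kappa>1$. With $C$ as in (11), choose $\beta\in\,]0,1[$ such that
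$$(1+\beta)/\kappa\le1-\beta\qquad\text{and}\qquad e^\beta(2+C\beta)<2\kappa.$$
Let $\delta\in\,]\delta'_{j+1},\delta'_j]$ with $j$ large. Lemma 5.5 gives $\ln(1/\delta)\le(1+\beta)R_j$. By (2) at the level $e^{-2\beta}\theta_j$,
$$D\big(\kappa^{-1}\ln(1/\delta)\big)\ge D\big((1-\beta)R_j\big)\ge e^{-2\beta}\big(\Delta(\theta_j)+2\beta\theta_jR_j\big).$$
On the event $\{V_j\le\beta^3R_j\}$, inequality (11) therefore implies
$$w_n(\delta)\le e^\beta\big(2+o(1)+C\beta\big)\sqrt{D\big(\kappa^{-1}\ln(1/\delta)\big)}\le\omega_\kappa(\delta).$$

For $0\le a\le1$, we have $Ee^{a\zeta_m^2/4}=(1-a/2)^{-3/2}\le e^{2a}$. Lemma 5.5 then gives $Ee^{V_j/4}=e^{o(R_j)}$. For large $j$,
$$P(V_j>\beta^3R_j)\le e^{-\beta^3R_j/5}\le\delta^{\beta^3/10}.$$
This proves (P$_\kappa$).

*Step 3: the two-point bound.* Let $|t-s|\ge\delta_{j+1}$. Let $\mathcal F$ be generated by all the variables $U_m(s)$, $U'_m(s)$, $S_m(s)$ and $S_m(t)$. Then $X_s$ is $\mathcal F$-measurable. Given $\mathcal F$, the variables $U_m(t)$ and $f_m(t)$ are all independent, and they are uniform for $m>j$. For $m\le j$, Lemma 5.3(b) and (9) bound their conditional densities, relative to the uniform laws, by
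$$\big(6(d_m+1)\big)^{i_{m,j}+1}e^{(d_m-1)\ell_{m,j}}\qquad\text{and}\qquad18^{\,i_{m,j}+1}\sigma_m^{-2}e^{\ell_{m,j}}.\tag{12}$$
The product of all these bounds is at most $K_j$.

The unconditional density of $Z_m(t)$ is $1/(2\psi_m)$, where
$$\psi_m(z)=1\big/P(|z-\sigma_m^2S|\le1)\ge1,\qquad S\sim\mathcal N(0,1).$$
Given $\mathcal F$, $Z_m(t)$ is a translate of $f_m(t)$. Its conditional density relative to its unconditional law is thus at most $\psi_m$ times the bound for $f_m(t)$, this bound being $1$ for $m>j$.

Outside a $\mu$-null set, $X_t=x$ determines the value $z_m(x)$ of $Z_m(t)$ through the coordinates of $x$ in $I_m$. For $c\ge1$, the sets
$$E_l=\Big\{x:\prod_{m\le l}\psi_m(z_m(x))\le c\Big\}$$
decrease to $E=\{\psi\le c\}$, where $\psi(x)=\prod_m\psi_m(z_m(x))$. If $B$ depends on finitely many coordinates and $l$ is large, the preceding bounds give $P(X_t\in B\cap E_l\mid\mathcal F)\le cK_j\mu(B\cap E_l)$. We let $l\to\infty$ and apply the monotone class theorem to obtain
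$$P(X_t\in B\mid X_s)\le cK_j\,\mu(B)\qquad\text{for every Borel set }B\subset E.\tag{13}$$

Next, $\psi$ is finite $\mu$-almost everywhere. Indeed, $|z|\le1-\sigma_m$ implies $1/\psi_m(z)\ge P(|S|\le1/\sigma_m)\ge1-\sigma_m^2$. Moreover,
$$P(|Z_m(t)|>1-\sigma_m)\le P(|f_m(t)|>1-2\sigma_m)+P(|S|>1/\sigma_m)\le3\sigma_m,$$
so the Borel–Cantelli lemma applies.

Choose $c$ with $\mu(E)>1-\alpha$, and a compact subset of $E$ whose measure still exceeds $1-\alpha$. Let $\mathcal C$ be the support of the restriction of $\mu$ to that subset. By (13) and $1$-dependence, (CL) holds with
$$g_0=cK_0\mathbb 1_{[\delta_1,1[}+c\sum_{j\ge1}K_j\mathbb 1_{[\delta_{j+1},\delta_j[}.$$
This function is integrable because $K_j\delta_j=(j+1)^{-2}$. Part (i) is proved.

*Step 4: the compactly supported version.* Discard the $S_m$, and define $X$ as before from
$$G_m=\Phi^{-1}\Big(\frac{1+(1-\alpha\sigma_m)f_m}2\Big).$$
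Then $G_m(t)$ is a standard normal variable conditioned on a closed symmetric interval of probability $1-\alpha\sigma_m$. It is bounded by $C_\alpha\sqrt{\ln(m+2)}$ and is a $C_\alpha\sigma_m^{-1}$-Lipschitz function of $f_m(t)$.

Each $\xi_m(t)$ is thus a standard normal vector conditioned on a closed annulus, or on an interval if $d_m=1$. Hence $X_t$ has law $\nu=\mu(\cdot\mid\mathcal C_0)$, where $\mathcal C_0$ is defined by these constraints on the blocks. The set $\mathcal C_0$ is compact, since $\sum_m\theta_m(d_m+\ln(m+2))<\infty$. Its measure is at least $1-\alpha\sum_m\sigma_m>1-\alpha$. Let $\mathcal C$ be the support of $\nu$.

Step 2 now applies with $\zeta_m=0$, with $C_\alpha$ in place of $C$, and without restricting $s,t$ to a unit interval. The quantity $V_j=o(R_j)$ is nonrandom, which gives the stated modulus.

Finally, $X_t$ is a fixed function of the $U_m(t)$ and $f_m(t)$. By (12), its law given $X_s$ is at most $K_j\nu$ when $|t-s|\ge\delta_{j+1}$. So (CL) holds with the above $g_0$ and $c=1$. □

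**Proof of Corollary 3.1.** We use the second moment argument of [13]. With $B$ as in (1), put
$$p=\nu(B)>0,\qquad L_T=\int_0^T\mathbb 1_B(X_t)\,dt,\qquad N_T=\int_0^T\varepsilon_t\mathbb 1_B(X_t)\,dt .$$
Conditions (CL) and (N) give
$$EL_T=Tp,\qquad\operatorname{Var}L_T\le2Tp^2\|g_0\|_1,\qquad EN_T^2\le2Tp^2\|g_1(1+g_0)\|_1 .$$
By Chebyshev's inequality,
$$P(L_T<Tp/2)\le8\|g_0\|_1/T,\qquad P\big(|N_T|>zp\sqrt T/2\big)\le Cz^{-2}.\tag{14}$$
When $L_T>0$, we have $|\widehat r_T(x)-r(x)|\le h_T^\eta+|N_T|/L_T$. The result follows. □

**Proof of Corollary 3.2.** (i) Split $[0,1]$ into $N$ equal intervals, apply Lemma 5.1 with $R=\kappa^{-1}\ln N$, and let $N\to\infty$.

(ii) We may assume $\alpha<1$. Take the process of Theorem 3.2(ii). The first bound in (14) holds for every radius of the ball. By continuity, $P(x\notin X([0,T]))\le8\|g_0\|_1/T$ for every $x\in\mathcal C$. By Fubini's theorem, for a large fixed $T$ some path satisfies $\mu(X([0,T]))>1-\alpha$.

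Consider the curve $u\mapsto X_{Tu}$ on $[0,1]$ for this path. If $1<\kappa'<\kappa$, its modulus is at most $\omega_{\kappa'}(T\delta)\le\omega_\kappa(\delta)$ for all small $\delta$. □

## 6. Summary

The parametric rate of continuous time functional regression can occur for every infinite-dimensional Gaussian marginal law on a Hilbert space. The irregularity it requires is exactly the modulus $2\sqrt{D(\ln(1/\delta))}$, in the sense of the scale $(\omega_\kappa)$. Below this modulus, and in particular for the sliding Brownian window, no polynomial rate is possible at almost any point. The same modulus is the threshold for a curve to cover a set of positive Gaussian measure. Our arguments use the Hilbert norm, and the sharp constant for the supremum norm remains open.
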